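# When Is a Perturbation-Aware Representation Identifiable? A Counterexample and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiability results say when the latent variables of a perturbation model can be recovered from data. Jiang et al. (2026) state such a result for PerturbedVAE: the responsive variables are determined up to permutation and scaling, and the invariant variables up to an affine map. We show that this theorem is false as stated, so it has no proof at full strength. One four-dimensional example satisfies every hypothesis and violates both conclusions. We then give a short, self-contained proof of a corrected theorem. The first conclusion holds when each of the assumed hard interventions changes exactly one mechanism, in both the true and the estimated model. The original rank condition is then unnecessary. The second conclusion is then guaranteed exactly when at most one invariant direction has no effect on the responsive variables. The proof is one induction on the level sets of a likelihood ratio, and it takes no derivatives.

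## 1 Introduction

Latent models of single-cell perturbations separate the background state of a cell from its response to an intervention. The separation can be interpreted only if the data determine it. Theorem 1 of Jiang et al. (2026) asserts that they do, for a linear Gaussian causal model seen through an unknown nonlinear map. Its proof identifies the exogenous noises by nonlinear ICA, and then passes to the causal variables by an argument of Liu et al. (2026). Earlier work is discussed in App. A.

**Two Obstructions (Sec. 2).** Both conclusions of that theorem fail. A linear change of coordinates turns one triangular Gaussian model into another, and the hypotheses do not exclude all such changes. In addition, a Gaussian block of dimension at least two has nonlinear symmetries, which alignment does not detect.

**Identification from Level Sets (Sec. 3).** Likelihood ratios do not depend on coordinates. Suppose an intervention changes a single mechanism, and fix the variables that precede its target. The level sets of the ratio are then parallel hyperplanes, which determine the target up to a monotone map. A monotone map between Gaussian variables is affine.

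**Contributions.** First, we refute the published theorem, and show that its first conclusion fails for *every* admissible true model with at least two responsive variables. Second, we prove both conclusions under corrected hypotheses, without identifying the noises first. Third, we show that our condition for the invariant block is necessary. The corrected theorem has different hypotheses from the original, and we do not present it as a proof of the original.

## 2 The Published Claim and Its Failure

### 2.1 The Latent Causal Model

Write $w=\mathbf z_\iota\in\mathbb R^m$ for the invariant block and $y=\mathbf z_\nu\in\mathbb R^d$ for the responsive block. In environment $u$,

$$
w=\lambda_{\iota\iota}w+n_\iota,\qquad
y=\lambda_{\nu\iota}(u)\,w+\lambda_{\nu\nu}(u)\,y+n,\qquad
x=g(w,y). \tag{1}
$$

The noise coordinates are independent Gaussians with positive variances. The law of $n_\iota$ does not depend on $u$, and $n\sim\mathcal N(\mu(u),\operatorname{diag}\beta(u))$. The weight matrix of $(w,y)$ is strictly lower triangular. That is, $\lambda_{\iota\iota}$ and $\lambda_{\nu\nu}(u)$ are strictly lower triangular, and the rectangular block $\lambda_{\nu\iota}(u)$ is unrestricted.

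The *mechanism* of node $i$ is the conditional law of $y_i$ given $(w,y_1,\dots,y_{i-1})$. Its *parents* are the variables with a nonzero weight in its equation. Thus a node is parentless exactly when it is independent of the vector of its predecessors.

An *estimated model* is a second model of the form (1), marked with hats, with the same dimensions and the same law of $x$ in every environment. Jiang et al. assume the following.

- **(i) Invertibility and Smoothness.** The decoders are smooth and invertible, so that $h=\hat g^{-1}\circ g:(w,y)\mapsto(\hat w,\hat y)$ is a diffeomorphism of $\mathbb R^{m+d}$.
- **(ii) Environmental Sufficiency.** Put $\eta=(\mu/\beta,\,-1/(2\beta))\in\mathbb R^{2d}$. For some environments $v_0,\dots,v_{2d}$, the matrix $L$ with columns $\eta(v_j)-\eta(v_0)$ is invertible.
- **(iii) Optimal Alignment.** Two paired observations, from any two environments, have the same $\hat w$ almost surely.
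- **(iv) Intervention Sufficiency.** Each node $i$ is parentless in some environment $u_i$.

As in their Lemma D.3, paired observations share $w$ and have independent responsive noises. (Fully independent pairs would force $\hat w$ to be constant, contradicting (i) when $m\ge1$.) Their theorem claims that (i)–(iv) imply:

- **(C1)** $y=P\hat y+c$, where $P$ is a permutation matrix with nonzero scalings.
- **(C2)** $w=A\hat w+c'$, where $A$ is invertible.

### 2.2 A Counterexample

Let $R_\theta$ be the rotation of the plane by the angle $\theta$, and define the *twist*

$$
\tau(s)=R_{|s|^2}\,s,\qquad s\in\mathbb R^2 .
$$

It is a diffeomorphism with inverse $s\mapsto R_{-|s|^2}s$. It preserves $\mathcal N(0,I_2)$, under which the angle is uniform given the radius. It is not affine, since it fixes every point of the circle $|s|^2=2\pi$ without being the identity.

**Example 1.** Take $m=d=2$, $g=\mathrm{id}$, $w\sim\mathcal N(0,I_2)$ and $\lambda_{\nu\iota}=0$. Let $y_1=n_1$ and $y_2=\lambda y_1+n_2$, with six environments:

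| | $v_0$ | $v_1$ | $v_2$ | $v_3$ | $v_4$ | $v_*$ |
|---|---|---|---|---|---|---|
| $\lambda$ | 1 | 1 | 1 | 1 | 1 | 0 |
| $\mu$ | (0,0) | (1,0) | (0,1) | (0,0) | (0,0) | (0,0) |
| $\beta$ | (1,2) | (1,2) | (1,2) | (2,2) | (1,1) | (1,1) |

Define $h$, and with it $\hat g=h^{-1}$, by

$$
\hat w=\tau(w),\qquad \hat y_1=y_2-y_1,\qquad \hat y_2=y_1+y_2 .
$$

In $v_0,\dots,v_4$ we have $\hat y_1=n_2$ and $\hat y_2=\hat y_1+2n_1$. In $v_*$, the variables $\hat y_1,\hat y_2$ are independent $\mathcal N(0,2)$. In every environment, $\hat w$ is standard normal and independent of $\hat y$. So the hatted variables follow (1), with the same weights as the true model and the same law of $x$.

Assumptions (i) and (iii) hold by construction. Assumption (iv) holds at $v_*$, for both nodes in both models. For (ii), $L=\operatorname{diag}(1,\tfrac12,\tfrac14,-\tfrac14)$. The estimated model also satisfies (ii), because $\hat\eta=(\eta_2,\eta_1/2,\eta_4,\eta_3/4)$ on $v_0,\dots,v_4$. Both (C1) and (C2) fail. ∎

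**Implications for the Published Proof.** Lemma D.4 of Jiang et al. rests on the assertion that a smooth bijection between Gaussian vectors is affine, which the twist refutes. Their Lemma D.2 compares environments at a fixed $x$ as though the noise vector were the same in each. That vector changes whenever the weights do. In Example 1 the noises at $v_*$ satisfy $\hat n=(n_2-n_1,\,n_1+n_2)$, contrary to that lemma.

**Implications for Any Correction.** The failure of (C1) does not depend on special parameter values.

**Proposition 1.** *Let $d\ge2$, and let the true model satisfy (ii) and (iv) and have a smooth invertible decoder. Then some estimated model satisfies (i)–(iv), with the same environments $v_j$ and $u_i$, and violates (C1).*

The proof is in App. E. A correct theorem must therefore restrict the estimated model as well as the true one.

## 3 A Corrected Identifiability Theorem

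Jiang et al. explain (iv) informally as a hard intervention on node $i$. We require it to be an intervention on that node alone. For the invariant block, define

$$
K=\bigcap_u\ker\lambda_{\nu\iota}(u)\subseteq\mathbb R^m ,
$$

the space of invariant directions that never affect $y$.

**Theorem 1 (Corrected Identifiability).** *Consider a true and an estimated model satisfying (i), (iii) and the following condition.*

- ***(v) Single-Node Interventions.*** *There are environments $u_0,\dots,u_d$ and a permutation $\pi$ such that, for each $i\ge1$, passing from $u_0$ to $u_i$ changes the mechanism of exactly one node and leaves that node parentless. The node is $i$ in the true model and $\pi(i)$ in the estimated model.*

*Then:*

1. *(C1) holds.*
2. *If $\dim K\le1$, then (C2) holds.*
3. *If $\dim K\ge2$, then some estimated model with the true weights and noise parameters satisfies (i), (iii) and (v) and violates (C2).*

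*Proof.* See App. F, which uses the two lemmas of App. D. ∎

**Discussion.** Assumption (v) strengthens (iv), and (ii) is dropped. So $d+1$ environments suffice for (C1), in place of $2d+1$, and any further environments are unrestricted. Neither the graph nor $\pi$ needs to be known. Smoothness is not needed either: parts 1 and 2 use only that $h$ is a homeomorphism. App. E examines (v), and App. G gives two alternatives to it, one of which allows multi-node changes.

## 4 Conclusion

Assumptions (i)–(iv) identify neither block in the sense originally claimed. Single-node hard interventions identify the responsive variables, which can be read off likelihood ratios one at a time. The invariant block is then determined up to an affine map exactly when $\dim K\le1$.

# Appendix

## A Related Work

**Identification from Interventions.** The closest result is Theorem 1 of Buchholz et al. (2023). It identifies linear Gaussian latent models under nonlinear mixing when every latent variable receives a single-node perfect intervention. For $m=0$ and smooth decoders, part 1 of our theorem is theirs. The idea of studying level sets of quadratic log-likelihood ratios by induction along the causal order is also theirs. Squires et al. (2023) treat linear mixing. Wendong et al. (2023) treat nonparametric mechanisms with a known graph and known targets. Brehmer et al. (2022) and Cao et al. (2026) use pairs that share all untargeted noises, which is a stronger coupling than (iii).

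**Identification from Changing Parameters.** Condition (ii) comes from nonlinear ICA; see Sorrenson et al. (2020). Liu et al. (2026) let the weights vary and add a rank condition on the natural parameters of the latent law. Imposing that condition on $y$ does not restore (C1). In Example 1, the five log-likelihood ratios against $v_0$ already span all polynomials in $y$ of degree at most two, modulo constants.

**Invariant Blocks and Gaussian Symmetries.** Recovering a shared block by alignment is due to von Kügelgen et al. (2021). Our Lemma 2(a), like Lemma D.3 of Jiang et al., is a version of that idea. Rotations by a variable angle are a standard obstruction to identifiability (Hyvärinen and Pajunen, 1999; Wendong et al., 2023; Lopez et al., 2024). Lemma 1 is the classical uniqueness of monotone transport on the line, which Brehmer et al. (2022) use for a similar purpose.

## B Limitations

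Our results concern exact population laws with known block dimensions. Assumption (iii) needs pairs with the same background state, which independently sampled control cells do not provide. Assumption (v) must be imposed on the estimator, since by Proposition 1 likelihood matching and alignment do not enforce it. We do not characterize all intervention designs that give (C1), and we make no claim about the empirical results of Jiang et al.

## C Difference from Existing Proofs

Jiang et al. proceed through a Jacobian computation, an exponential-family rank argument, differentiated score identities and a matrix comparison taken from Liu et al. Buchholz et al. first prove identifiability up to a linear map, and then extend the linear theory of Squires et al. to remove that map. Their route also handles unknown dimension and gives results for imperfect interventions, which ours does not.

Our proof has no intermediate linear stage. A count of connected components locates the parents of each target, and monotonicity then identifies the target. The same monotonicity lemma handles the invariant block. Beyond elementary probability and topology, the only outside result used is Brouwer's invariance of domain: *a continuous injection $\mathbb R^d\to\mathbb R^d$ has open image.*

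## D Lemmas

**Lemma 1 (One-Dimensional Rigidity).** *Let $p$ be a random vector with full support in $\mathbb R^r$, $r\ge0$. Let $\varphi:\mathbb R^r\times\mathbb R\to\mathbb R$ be continuous, and injective in its last argument. Suppose that $t$ and $\hat t=\varphi(p,t)$ are standard normal and that each is independent of $p$. Then $\varphi(p,s)\equiv s$ or $\varphi(p,s)\equiv-s$.*

*Proof.* Each $\varphi(p,\cdot)$ is strictly monotone. The direction is the same for all $p$, because $\varphi(p,1)-\varphi(p,0)$ is continuous and never zero. After a change of sign we may assume it is increasing. For fixed $s$, the events $\{t\le s\}$ and $\{\hat t\le\varphi(p,s)\}$ then coincide. Conditioning on $p$ gives $\Phi(s)=\Phi(\varphi(p,s))$ almost surely, where $\Phi$ is the normal distribution function. By continuity, $\varphi(p,s)=s$ for every $p$. ∎

**Lemma 2 (What $h$ Preserves).** *Assume (i) and (iii), and let $\rho_u,\hat\rho_u$ be the latent densities of the two models.*

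*(a) $\hat w=\psi(w)$ for a homeomorphism $\psi$ of $\mathbb R^m$.*

*(b) $\rho_u/\rho_{u'}=(\hat\rho_u/\hat\rho_{u'})\circ h$ everywhere, for all $u,u'$.*

*Proof.* (a) The latent variables $(w,y,y')$ of a pair have full support. By (iii) and continuity, $\hat w(w,y)=\hat w(w,y')$ everywhere, so $\hat w=\psi(w)$ with $\psi$ continuous.

For each $w$, the map $y\mapsto\hat y(w,y)$ is then a continuous injection of $\mathbb R^d$, so its image is open. Since $h$ is bijective, these images partition $\mathbb R^d$ as $w$ ranges over a fibre $\psi^{-1}(\hat w)$. As $\mathbb R^d$ is connected, the fibre is a single point. The inverse of $\psi$ is continuous, being the first block of $h^{-1}(\cdot,0)$.

(b) The map $h$ carries each true latent law to the estimated one. Hence both sides are continuous versions of the same Radon–Nikodym derivative, with respect to a measure of full support. ∎

## E Justification of the Assumptions in Theorem 1

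**Proof of Proposition 1.** Keep $w,y_3,\dots,y_d$ unchanged, and set

$$
\hat y_1=y_1+\varepsilon y_2-a_\varepsilon^\top w,\qquad
\hat y_2=y_2-b_\varepsilon^\top(w,\hat y_1).
$$

Here $a_\varepsilon$ is the vector of regression slopes of $y_1+\varepsilon y_2$ on $w$ under $u_1$, and $b_\varepsilon$ is that of $y_2$ on $(w,\hat y_1)$ under $u_2$. This defines an invertible linear map $h_\varepsilon$, continuous in $\varepsilon$. By (iv), $h_0=\mathrm{id}$.

Successive regression writes any nondegenerate Gaussian law in triangular form, with parameters that depend continuously on the law. So $\hat g=g\circ h_\varepsilon^{-1}$ gives an estimated model. It satisfies (i) and (iii), and it satisfies (ii) for small $\varepsilon$.

Condition (iv) holds at nodes 1 and 2 by construction. It holds at each later node because neither that node nor the span of its predecessors has changed. For $\varepsilon\neq0$, the variable $\hat y_1$ depends on both $y_1$ and $y_2$, so (C1) fails. ∎

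**On Assumption (v).** The true model of Example 1 satisfies its half of (v) with $(u_0,u_1,u_2)=(v_0,v_1,v_*)$. So (v) is needed for the estimated model too. The mechanism must also actually change, even at a node that is already parentless. Otherwise both models of Example 1 would qualify with $(u_0,u_1,u_2)=(v_0,v_0,v_*)$.

## F Proof of Theorem 1

We regard hatted variables as functions of $(w,y)$ through $h$. For a given $i$, put

$$
p=(w,y_1,\dots,y_{i-1}),\qquad
\hat p=(\hat w,\hat y_{\pi(1)},\dots,\hat y_{\pi(i-1)}),\qquad k=\pi(i).
$$

Steps 1–3 prove the following statement by induction on $i$, which gives part 1.

> The parents of $\hat y_k$ under $u_0$ are coordinates of $\hat p$, and $\hat y_k$ is a nonconstant affine function of $y_i$.

**Step 1: The Likelihood Ratio on a Slice.** By Lemma 2(a) and the induction hypothesis, $p\mapsto\hat p$ is a homeomorphism. So $h$ maps each affine *slice* $F=\{p=\text{const}\}$ homeomorphically onto a slice $\hat F=\{\hat p=\text{const}\}$.

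Let $a$ and $t$ be the standardized residuals of node $i$ for its mechanisms under $u_0$ and $u_i$, respectively. Since the node is parentless under $u_i$,

$$
t=\frac{y_i-\mu_i(u_i)}{\sqrt{\beta_i(u_i)}},\qquad a=\alpha t+\gamma(p),
$$

with $\alpha>0$ and $\gamma$ affine. Let $\hat a$ and $\hat t$ be the corresponding residuals of node $k$ in the estimated model. By (v), all other mechanisms cancel in the likelihood ratio of $u_i$ to $u_0$. Lemma 2(b) therefore gives a constant $C$ with

$$
q:=a^2-t^2=\hat a^2-\hat t^2+C. \tag{2}
$$

On a slice, $q$ is a polynomial in $t$ of degree at most two. Call the slice *regular* if this polynomial is nonconstant. It is constant only when $\alpha=1$ and $\gamma(p)=0$. This cannot hold for all $p$, because the mechanism changed. As $\gamma$ is affine, a dense set of values of $p$ gives regular slices. On a regular slice, each level set of $q$ consists of at most two parallel hyperplanes $\{t=\text{const}\}$.

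**Step 2: Locating the Parents.** Suppose that, under $u_0$, the variable $\hat y_k$ has a parent outside $\hat p$. Take a regular slice $F$. On $\hat F$, the function $\hat a$ involves that parent, while $\hat t$ involves only $\hat y_k$. So $\hat a$ and $\hat t$ are two members of an affine coordinate system on $\hat F$.

By (2), the level set $\{q=C\}$ in $\hat F$ is the pair of crossing hyperplanes $\hat a=\pm\hat t$. Its complement has four connected components. In $F$, the complement of at most two parallel hyperplanes has at most three. This contradicts the fact that $h$ is a homeomorphism. So all the parents lie in $\hat p$, and on each slice $q$ is also a polynomial in $\hat t$.

**Step 3: Identifying the Target.** On a regular slice, the connected components of the level sets of $q$ are the hyperplanes $\{t=\text{const}\}$ in $F$, and the hyperplanes $\{\hat t=\text{const}\}$ in $\hat F$. The map $h$ matches these components. Hence, on regular slices, $\hat t$ depends only on $(p,t)$, and $t$ depends only on $(\hat p,\hat t)$. Both statements extend to all slices by density and continuity. Thus $\hat t=\varphi(p,t)$, with $\varphi$ continuous and injective in $t$.

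Under $u_i$, both $t$ and $\hat t$ are standard normal, and $t$ is independent of $p$. By the induction hypothesis, $\hat p$ contains all parents of its own coordinates under $u_0$. This remains true under $u_i$, which changes only node $k$. So $\hat p$ is a function of noises other than that of node $k$. Therefore $\hat t$ is independent of $\hat p$, and hence of $p$. Lemma 1 gives $\hat t=\pm t$, which completes the induction.

**Step 4: The Invariant Block.** By (1),

$$
(I-\lambda_{\nu\nu}(u))\,\mathbb E_u[y\mid w]=\lambda_{\nu\iota}(u)\,w+\mu(u).
$$

By (C1) and Lemma 2(a), $\mathbb E_u[y\mid w]=P\,\mathbb E_u[\hat y\mid\hat w]+c$, which is affine in $\hat w$. So each $\lambda_{\nu\iota}(u)w$ is affine in $\hat w$, almost surely and hence everywhere. The rows of these matrices span $K^\perp$. Therefore the orthogonal projection of $w$ onto $K^\perp$, which we now call $p$, is affine in $\hat w$. If $K=0$, this is (C2), with $A$ invertible because $\psi$ is bijective.

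If $\dim K=1$, then $w\mapsto p$ and $\hat w\mapsto p$ are affine surjections onto a space of dimension $m-1$. Complete $p$ to affine coordinates $(p,t)$ for $w$ and $(p,\hat t)$ for $\hat w$. Replace $t$ and $\hat t$ by their standardized residuals after regression on $p$. Since $w$ and $\hat w$ are each Gaussian, both residuals are standard normal and independent of $p$. In these coordinates the homeomorphism $\psi$ has the form $(p,t)\mapsto(p,\varphi(p,t))$. Lemma 1 gives $\hat t=\pm t$, which proves part 2.

**Step 5: Necessity.** If $\dim K\ge2$, choose a two-dimensional subspace $K_0\subseteq K$, and let $p$ be the projection of $w$ onto $K_0^\perp$. As above, complete $p$ to affine coordinates $(p,s)$ with $s\sim\mathcal N(0,I_2)$ independent of $p$.

The non-affine diffeomorphism $\psi(p,s)=(p,\tau(s))$ preserves the law of $w$ and the value of every $\lambda_{\nu\iota}(u)w$. So $h(w,y)=(\psi(w),y)$ preserves the latent law in every environment. The decoder $\hat g=g\circ h^{-1}$, with all other parameters unchanged, proves part 3. ∎

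## G Two Alternative Designs

**Proposition 2.** *Theorem 1 remains true if (v) is replaced by either of the following conditions.*

- ***(v′)*** *Condition (iv) holds with the same $u_i$ in both models. In addition, for each $i$ there are two environments between which the true mechanism of node $i$ changes while, in both models, the mechanisms of all nodes $j>i$ do not.*
- ***(v″)*** *Condition (ii) holds, and in both models $\lambda_{\nu\iota}$ and $\lambda_{\nu\nu}$ vanish at $v_0,\dots,v_{2d}$.*

*Proof.* Step 4 uses (v) only through (C1), and Step 5 changes only the decoder. So it suffices to prove (C1).

Under (v′), run the induction with $\pi=\mathrm{id}$. Define $t$ and $\hat t$ from $u_i$ as before, and let $q$ be the log-likelihood ratio of the two environments given for node $i$. On a slice, earlier mechanisms contribute constants and later ones cancel. So $q$ is a polynomial in $t$ and also a polynomial in $\hat t$. As in Step 1, it is nonconstant for a dense set of $p$. Step 2 is unnecessary, and Step 3 applies, with the independence supplied by (iv).

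Under (v″), we use the degree argument of Sorrenson et al. (2020). Apply Lemma 2(b) to the pairs $(v_j,v_0)$, take logarithms and invert $L$. This writes each $y_i$, and each $y_i^2$, as a sum of univariate polynomials of degree at most two in the coordinates of $\hat y$. Since $\hat y$ ranges over $\mathbb R^d$, the second polynomial is the square of the first. So the first is affine. It involves at most one coordinate, because its square has no cross terms. Finally, $y$ ranges over $\mathbb R^d$, so the slopes are nonzero and different $i$ use different coordinates. ∎
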